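\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\tet}{\vartheta}
\newcommand{\mR}{\mathbb R}
\newcommand{\iu}{\mathrm i}
\newcommand{\tth}{\tilde\theta}
\newcommand{\dtth}{\dot{\tilde\theta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive Observer-based Synchronization of Analytic Systems\\
without Passifiability or Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest adaptive observer is a copy of the master system tuned by the
product of the regressor and the output error. It is known to work if the
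linear part is passifiable, which forces relative degree one. We show that
this limitation disappears when the nonlinearities are real-analytic and the
master evolves in a known compact set. For a given linear part, synchronizing
gains exist for every analytic master, possibly driven by a known analytic
generator, if and only if the linear part can be made positive real on every
finite frequency band. Observable minimum-phase systems of any relative degree
qualify. The adaptation gain is small, no excitation is assumed, and the
initial state of the observer is arbitrary. For $C^\infty$ masters, positive
realness on the whole axis remains necessary. One error filter, of order
independent of the number of parameters, extends output synchronization to all
detectable linear parts. A high-gain version with leakage admits regressors
depending on unmeasured states, for analytic systems in normal form with
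contracting zero dynamics. A rate of parameter convergence is obtained, as is
a mean-square noise bound for linear parts without imaginary zeros. The results
are applied to the Lorenz system.
\end{abstract}

\section{Introduction}

Adaptive synchronization allows a receiver to recover a message encoded in the
parameters of a chaotic transmitter. In the scheme of Fradkov, Nijmeijer and
Markov \cite{FNM}, the receiver copies the transmitter (the master system) and
updates its parameters by the rule $\dot{\hat\theta}=\gamma\ph e$, where $\ph$
is the regressor and $e$ is the output error. The justification requires a
passifiable linear part, and hence relative degree one.

Nikiforov, Fradkov and Andrievsky \cite{NFA} posed the problem of removing this
limitation. They solved it by changing the receiver, using the augmented error
\cite{NA} and high-order tuners \cite{Morse}. These methods filter every
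component of the regressor, as do filtered transformations and their
descendants \cite{MT,Zhang,Tyukin}. Thus the number of additional states grows
with the number of parameters.

The other known way to dispense with passivity is to assume excitation.
Averaging theory shows that slow adaptation is stable if the regressor is
persistently exciting (PE) and its energy lies mainly at frequencies where the
transfer function has positive real part \cite{KRP,Anderson},
\cite[Sec.~15.4.4]{Landau}. Observers for chaotic systems based on PE are given
in \cite{LPZ}. However, PE fails on typical trajectories of the Lorenz
attractor, which stay near the origin for arbitrarily long times. Nor can one
always pass to an excited subspace. The regressor
$\col(\cos\ln(1+t),\sin\ln(1+t))$ is generated by a polynomial system, yet no
nonzero combination of its entries is PE or tends to zero. More recent designs
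for nonpassifiable plants use auxiliary high-gain observers \cite{Dimassi} or
stored, finitely exciting data \cite{Tagh}, and in general guarantee
convergence to a residual set.

In this paper we show that for analytic masters neither passifiability nor
excitation is needed, and that the receiver of \cite{FNM} can be left as it is.
The exact condition is obtained by exchanging two quantifiers. To handle all
smooth masters, there must be an observer gain that gives positive realness on
every frequency band. To handle all analytic masters, it is necessary and
sufficient that for every finite band there be such a gain. The second
condition places no bound on the relative degree. The gains depend on a compact
set containing the trajectories of the master, but not on the initial state of
the receiver.

The reason is that the signals $\ph\trn h$, $h\in\mR^m$, produced by an
analytic system on a compact set have a uniformly small \emph{fraction} of their
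energy at high frequencies. This stays true in the directions $h$ where
excitation degenerates. We derive it from the Noetherian property of analytic
germs. That argument goes back to Bautin. It underlies the Bernstein
inequalities of \cite{RY} and the zero estimates of \cite{NY}, and ascending
chains appear in observer theory in \cite{JG}. Positive realness on a finite
band and its time-domain meaning are due to \cite{IHY,IHF}. The instability
caused by a sinusoid outside the band is classical \cite{KRP,Anderson}. What is
new, to our knowledge, is the stability theorem with neither passivity nor
excitation, and the exact criterion that follows from it.

Section~\ref{s:prob} states the problem. The stability theorem is proved in
Section~\ref{s:err}. Section~\ref{s:des} contains the criterion, two schemes for
wider classes of masters, and conditions of parameter convergence. Measurement
noise is treated in Section~\ref{s:noise} and the Lorenz system in
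Section~\ref{s:lor}.

\section{Problem Statement}\label{s:prob}

We take the master system of \cite{FNM,NFA} and allow a known forcing:
\begin{equation}\label{master}
\dot x=Ax+\ph_0(y,w)+b\ph(y,w)\trn\theta,\qquad \dot w=s(w),\qquad y=c\trn x .
\end{equation}
Here $x\in\mR^n$ is unmeasured and $\theta\in\mR^m$ is unknown and constant. The
receiver has access to the generator state $w$, which may be absent, and to
$y_r=y+\xi$, where $\xi$ is the channel noise. We put $\xi\equiv0$ except in
Section~\ref{s:noise}. The vector $\chi=\col(x,w,\theta)$ obeys an autonomous
equation.

\medskip\noindent{\bf Assumption 1:} the functions $\ph_0$, $\ph$, $s$ are
real-analytic.

\medskip\noindent{\bf Assumption 2:} $\chi(t)\in K$ for all $t\ge0$, where $K$
is a known compact set.

\medskip
Trajectories satisfying Assumption 2 are called \emph{admissible}. The
\emph{gradient observer} is
\begin{equation}\label{obs}
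\dot{\hat x}=A\hat x+\ph_0(y,w)+b\ph(y,w)\trn\hat\theta+ke,\qquad
\dot{\hat\theta}=\gamma\ph(y,w)e,\qquad e=y-c\trn\hat x,
\end{equation}
where $F=A-kc\trn$ is Hurwitz and $\gamma\ne0$. We say that an observer
\emph{synchronizes on $K$} if its state is bounded and $e(t)\to0$, for every
admissible trajectory and every initial state of the observer. The problem is
to describe the triples $(A,b,c)$ for which this can always be achieved by a
choice of $k$ and $\gamma$.

We write $\eps=x-\hat x$, $\tth=\theta-\hat\theta$ and $p=d/dt$. The zero-state
response of a transfer matrix $G(p)$ is $G[u]$. The $L_2$ norm over the whole
time domain is $\|v\|$, and over $[0,T]$ it is $\|v\|_T$. The $L_2$ norms of the
parts of $v$ with spectrum in $|\omega|\le\Omega$ and in $|\omega|>\Omega$ are
$\|v\|_{\le\Omega}$ and $\|v\|_{>\Omega}$. We put $\Theta_T=\max_{[0,T]}|\tth|$.
Positive constants $C$, $\delta$ may change from line to line. They never
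depend on $T$, on the admissible trajectory, on the initial state of the
observer, or on the test function $\tet$ used below.

\section{Error Model with an Analytic Regressor}\label{s:err}

In this section $\chi$ obeys any autonomous equation that is analytic near $K$.
If $\Psi(\chi)$ is a matrix function with $m$ columns, analytic near $K$, then
$\Psi^{(j)}(\chi)$ denotes its $j$th derivative along this equation.

\begin{lemma}\label{l:1}
There are an integer $\nu\ge1$ and constants $B_j$ such that
$|\Psi^{(j)}(\chi)h|\le B_j\sum_{l<\nu}|\Psi^{(l)}(\chi)h|$ for all $j\ge0$,
$\chi\in K$ and $h\in\mR^m$.
\end{lemma}
\begin{proof}
Fix $\chi_0\in K$. The ring of real-analytic germs at $\chi_0$ is Noetherian
\cite{Ruiz}, and so is the module of matrix germs of a fixed size. Hence the
chain of submodules generated by $\Psi^{(0)},\dots,\Psi^{(j)}$ stabilizes. For
some $\nu_0\ge1$ we thus have $\Psi^{(\nu_0)}=\sum_{l<\nu_0}a_l\Psi^{(l)}$ in a
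neighbourhood of $\chi_0$, with scalar analytic $a_l$. Differentiating this
identity and substituting it back, we express every $\Psi^{(j)}$ in the same
form in the same neighbourhood. The coefficients are bounded on a fixed smaller
ball about $\chi_0$. Cover $K$ by finitely many such balls and take the largest
$\nu_0$.
\end{proof}

From now on, functions of $\chi$ are evaluated along an admissible trajectory.

\begin{lemma}\label{l:2}
For each $j\ge1$ there is $C_j$ with the following property. If
$\tet:\mR\to\mR^m$ is Lipschitz with compact support in $[0,\infty)$,
$v=\Psi\tet$ and $\Omega\ge1$, then
\begin{equation}\label{tail}
\|\Psi^{(j)}\tet\|\le C_j\big(\|v\|+\|\dot\tet\|\big),\qquad
\|v\|_{>\Omega}\le C_j\big(\Omega^{-j}\|v\|+\|\dot\tet\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $v_l=\Psi^{(l)}\tet$, so that $\dot v_l=v_{l+1}+\Psi^{(l)}\dot\tet$. By
Parseval's identity,
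\begin{equation}\label{step}
\|v_l\|_{>\Omega}\le\Omega^{-1}\|v_{l+1}\|_{>\Omega}+C\|\dot\tet\|,\qquad
\|v_{l+1}\|_{\le\Omega}\le\Omega\|v_l\|_{\le\Omega}+C\|\dot\tet\|,
\end{equation}
where $C$ depends on $l$ but not on $\Omega\ge1$. Let $S=\sum_{l<\nu}\|v_l\|$.
Lemma~\ref{l:1} gives $\|v_j\|\le B_jS$. Apply \eqref{step} with
$\Omega=1+2(B_1+\dots+B_\nu)$. The high-frequency parts contribute at most
$S/2+C\|\dot\tet\|$ to $S$. The low-frequency parts contribute at most
$C(\|v\|+\|\dot\tet\|)$. Hence $S\le C(\|v\|+\|\dot\tet\|)$, which proves the
first bound in \eqref{tail}. For arbitrary $\Omega\ge1$, iteration of the first
inequality in \eqref{step} gives
$\|v\|_{>\Omega}\le\Omega^{-j}\|v_j\|+C\|\dot\tet\|$, and the second bound
follows.
\end{proof}

Now fix an analytic matrix $\Phi(\chi)$ with $m$ columns and a real polynomial
row $N(p)=\sum_{j\le d}N_jp^j$ of degree $d$ and of matching length. Put
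\begin{equation}\label{RPsi}
R(p)=\frac{N(p)}{(p+1)^d},\qquad \Psi=\sum_{j\le d}N_j\Phi^{(j)} .
\end{equation}
A stable proper real transfer matrix $G$ is \emph{dominated} by $R$ if
$|G(\iu\omega)h|\le C|R(\iu\omega)h|$ for all real $\omega$ and complex $h$. For
square $G$ we shall use the following frequency condition, required for all
complex $h$:
\begin{equation}\label{FF}
\re h^*G(\iu\omega)h\ge
\begin{cases}
\Omega^{-a}|R(\iu\omega)h|^2,&|\omega|\le\Omega,\\
-\Omega^{a}|R(\iu\omega)h|^2,&|\omega|>\Omega .
\end{cases}
\end{equation}

\begin{lemma}\label{l:3}
For Lipschitz $\tet:[0,T]\to\mR^m$ put $u=\Phi\tet$ and
$E=\|\dot\tet\|_T+\max_{[0,T]}|\tet|$.

i) $\|\Psi^{(1)}\tet\|_T\le C(\|\Psi\tet\|_T+E)$. The same bound holds for
$\|G[u]\|_T$ if $G$ is dominated by $R$.

ii) For every integer $a\ge0$ there is $\Omega_a\ge1$, independent of $G$, with
the following property. If a stable strictly proper $G$ satisfies \eqref{FF}
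for some $\Omega\ge\Omega_a$, then
\begin{equation}\label{pass}
\int_0^Tu\trn G[u]\,dt\ge\delta\|\Psi\tet\|_T^2-CE^2 .
\end{equation}
\end{lemma}
\begin{proof}
First let $\tet$ be as in Lemma~\ref{l:2} and work on the whole axis. Put
$v=\Psi\tet$ and $\bar v=R[u]$. In the sense of distributions,
$p^j(\Phi\tet)=\Phi^{(j)}\tet+\sum_{l<j}p^{j-1-l}(\Phi^{(l)}\dot\tet)$. Therefore
\[
\big\|\bar v-(p+1)^{-d}[v]\big\|\le C\|\dot\tet\| .
\]
Lemma~\ref{l:2} with $j=1$ and $\Omega'=1+2C_1$ gives
$\|v\|\le2\|v\|_{\le\Omega'}+C\|\dot\tet\|$. On this fixed band
$|\iu\omega+1|^{-d}$ is bounded below. Consequently
\begin{equation}\label{equiv}
\|v\|\le C\big(\|\bar v\|+\|\dot\tet\|\big),\qquad
\|\bar v\|\le\|v\|+C\|\dot\tet\| .
\end{equation}
Part (i) on the whole axis follows from \eqref{tail}, \eqref{equiv} and
$\|G[u]\|\le C\|\bar v\|$.

Next use \eqref{tail} with $j=a+1$. There is $L\ge1$, independent of $G$ and of
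$\Omega\ge1$, such that
\[
\|\bar v\|_{>\Omega}\le\|v\|_{>\Omega}+C\|\dot\tet\|
\le L\big(\Omega^{-a-1}\|\bar v\|+\|\dot\tet\|\big).
\]
By Parseval's identity and \eqref{FF},
\[
\int u\trn G[u]\,dt\ge\Omega^{-a}\|\bar v\|^2-2\Omega^a\|\bar v\|_{>\Omega}^2
\ge\Omega^{-a}\Big(1-\frac{4L^2}{\Omega^2}\Big)\|\bar v\|^2
-4L^2\Omega^a\|\dot\tet\|^2 .
\]
Take $\Omega_a=3L$. With \eqref{equiv}, this proves (ii) on the whole axis.

For $\tet$ given on $[0,T]$, apply these estimates to the function
\[
\bar\tet(t)=\min\{1,\,t,\,T+1-t\}\,\tet(\min\{t,T\}),\qquad 0\le t\le T+1,
\]
extended by zero. Its derivative has $L_2$ norm at most $CE$. It differs from
the zero extension of $\tet$ only on $[0,1]\cup[T,T+1]$, and there by at most
$E$. So $\Phi\tet$, $\Psi\tet$ and $\Psi^{(1)}\tet$ change by at most $CE$ in
both $L_1$ and $L_2$. This gives (i). In (ii) the impulse response of $G$ is
integrable and both versions of $u$ are bounded by $CE$. Hence the quadratic
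form changes by at most $CE^2$.
\end{proof}

Consider the classical error model
\begin{equation}\label{model}
\dot\eta=\mathcal F\eta+\mathcal B\Phi\tth,\qquad z=\mathcal C\eta,\qquad
\dtth=-\gamma\Phi\trn z,
\end{equation}
with $\mathcal F$ Hurwitz. Put $G(p)=\mathcal C(pI-\mathcal F)^{-1}\mathcal B$
and $X=\col(\eta,\tth)$.

\begin{theorem}\label{t:1}
Let $G$ be dominated by $R$ and satisfy \eqref{FF} for some $a$ and some
$\Omega\ge\Omega_a$. Then for every sufficiently small $\gamma>0$ the system
\eqref{model} has the following properties:

i) along all admissible trajectories
\begin{equation}\label{key}
\sup_{t\ge0}|X(t)|+\|\Psi\tth\|+\|\dtth\|\le C|X(0)|;
\end{equation}

ii) every output $\mathcal C_1\eta$ whose transfer matrix
$\mathcal C_1(pI-\mathcal F)^{-1}\mathcal B$ is dominated by $R$ belongs to
$L_2$ and tends to zero.
\end{theorem}
\begin{proof}
Until $\gamma$ is fixed, the constants do not depend on $\gamma\le1$. Put
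$u=\Phi\tth$ and $J=\|\Psi\tth\|_T$. We have
$z=G[u]+\mathcal C\exp(\mathcal Ft)\eta(0)$. Lemma~\ref{l:3}(i) gives
$\|\dtth\|_T\le C\gamma(J+\|\dtth\|_T+\Theta_T+|\eta(0)|)$. For small $\gamma$
it follows that
\begin{equation}\label{speed}
\|\dtth\|_T\le C\gamma\big(J+\Theta_T+|\eta(0)|\big).
\end{equation}
The free response contributes at most $C\Theta_T|\eta(0)|$ to
$\int_0^Tu\trn z\,dt$. By \eqref{pass} and \eqref{speed},
\[
|\tth(T)|^2-|\tth(0)|^2=-2\gamma\int_0^Tu\trn z\,dt
\le-2\gamma\delta J^2+C\gamma\big(\gamma^2J^2+\Theta_T^2+|\eta(0)|^2\big).
\]
Fix $\gamma$ so small that $C\gamma^2\le\delta$ and $C\gamma\le1/2$. Then for
all $T$
\[
|\tth(T)|^2+\gamma\delta J^2\le|X(0)|^2+\tfrac12\Theta_T^2 .
\]
Maximizing over the final times up to $T$ gives $\Theta_T^2\le2|X(0)|^2$. This
bounds $J$, then $\|\dtth\|$ by \eqref{speed}, and $\sup|\eta|$ because
$\mathcal F$ is Hurwitz. Part (i) is proved. An output in (ii) lies in $L_2$ by
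Lemma~\ref{l:3}(i) and \eqref{key}. Its derivative is bounded, so it tends to
zero.
\end{proof}

\section{Design of Adaptive Observers: Noiseless Case}\label{s:des}

\subsection{The gradient observer}

The errors of the observer \eqref{obs} obey \eqref{model} with $\eta=\eps$,
$z=e$, $\Phi=\ph\trn$ and transfer function
\[
H_k(p)=\frac{N(p)}{D_k(p)},\qquad N(p)=c\trn\adj(pI-A)\,b,\qquad
D_k(p)=\det(pI-A+kc\trn).
\]
The numerator does not depend on $k$, and $D_{k+\tau b}=D_k+\tau N$. We exclude
the trivial case $N\equiv0$. The relative degree is $r=n-\deg N$.

\medskip\noindent{\it Definition:} Let $0<\Omega\le\infty$. A vector $k$ is
\emph{$\Omega$-passifying} if $A-kc\trn$ is Hurwitz and $\re H_k(\iu\omega)$ is
either nonnegative for all real $|\omega|\le\Omega$ or nonpositive for all such
$\omega$.

\begin{theorem}\label{t:2}
Fix $(A,b,c)$ with $N\not\equiv0$.

i) The following are equivalent:
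\begin{itemize}
\item[(a)] for all analytic $\ph_0$, $\ph$, $s$, with any dimensions of $\theta$
and $w$, and every compact $K$, there are $k$, $\gamma$ for which \eqref{obs}
synchronizes on $K$;
\item[(b)] for every finite $\Omega$ there is an $\Omega$-passifying vector.
\end{itemize}
Under (b), $k$ can be chosen so that every sufficiently small $\gamma$ of the
appropriate sign works and $e\in L_2$. If $N$ has no roots on the imaginary
axis, then also $x-\hat x\to0$.

ii) With $C^\infty$ in place of analytic functions, (a) holds if and only if
there is an $\infty$-passifying vector.
\end{theorem}
\begin{proof}
\emph{Sufficiency in (i).} The bands are nested, so one of the two signs in the
definition occurs for every $\Omega$. Replacing $(b,\ph,\gamma)$ by
$(-b,-\ph,-\gamma)$ changes neither the master nor the observer. We may
therefore assume that this sign is positive.

Let $\Omega$ exceed $1$ and the moduli of all roots of $N$. Take an
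$\Omega$-passifying $k_0$ with the positive sign. Put $k=k_0+\tau b$, where
$\tau>0$ is so small that $D_k$ is Hurwitz. At $p=\iu\omega$,
$|\omega|\le\Omega$, we have
\begin{equation}\label{osp}
\re H_k=\frac{\re(N\overline{D_{k_0}})+\tau|N|^2}{|D_k|^2}\ge\tau|H_k|^2 .
\end{equation}
With $R$ from \eqref{RPsi}, $H_k=R\,(p+1)^d/D_k$. The modulus of the last
factor is bounded below on the band. Outside the band, $|R|$ is bounded below
and $|H_k|$ is bounded above. So there is $M\ge1$ such that
\begin{equation}\label{M}
\re H_k\ge M^{-1}|R|^2\quad(|\omega|\le\Omega),\qquad
\re H_k\ge-M|R|^2\quad(|\omega|>\Omega).
\end{equation}

We must control the growth of $M$ with $\Omega$. Let $M_*(\Omega)$ be the
infimum of those $M\ge1$ for which \eqref{M} holds with some $k$ making $D_k$
Hurwitz. It is finite for large $\Omega$. Its graph is described by polynomial
inequalities and quantifiers over real variables, so it is semialgebraic by the
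Tarski--Seidenberg theorem. A semialgebraic function on a half-line is
eventually bounded by a power of its argument \cite[Prop.~2.6.1]{BCR}. Hence
$M_*(\Omega)<\Omega^a$ for some integer $a$ and all large $\Omega$.

Inequalities \eqref{M} persist when $M$ increases. Thus for every large $\Omega$
some stable $H_k$ satisfies \eqref{FF}, always with the same $a$. Choose such an
$\Omega\ge\Omega_a$. Since $H_k$ is dominated by $R$, Theorem~\ref{t:1} gives
synchronization and $e\in L_2$. If $N$ has no imaginary roots, then $|R|$ is
bounded below. In that case $(pI-F)^{-1}b$ is dominated by $R$ as well, and
$\eps\to0$.

\emph{Necessity in (i).} Take $\ph_0=0$, $\ph=\col(w_1,w_2)$ and
\[
\dot w_1=-w_3w_2,\qquad\dot w_2=w_3w_1,\qquad\dot w_3=0 .
\]
Let $K$ be given by $x=0$, $\theta=0$, $w_1^2+w_2^2\le1$, $0\le w_3\le\Omega$.
The regressors $\ph=\rho\col(\cos\omega t,\sin\omega t)$ with $0<\rho\le1$ and
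$0<\omega\le\Omega$ are admissible. Put $u_1=\ph\trn\tth$ and
$u_2=\omega^{-1}\dot\ph\trn\tth$. This is a rotation of $\tth$ followed by
multiplication by $\rho$, and
\[
\dot\eps=F\eps+bu_1,\qquad\dot u_1=\omega u_2-\gamma\rho^2c\trn\eps,\qquad
\dot u_2=-\omega u_1 .
\]
The characteristic polynomial is $(p^2+\omega^2)D_k(p)+\gamma\rho^2pN(p)$. As
$\rho\to0$ it has the root
$\iu\omega-\frac12\gamma\rho^2H_k(\iu\omega)+O(\rho^4)$. If
$\gamma\re H_k(\iu\omega)<0$, there are unbounded solutions. So synchronization
on $K$ forces $\gamma\re H_k(\iu\omega)\ge0$ on $(0,\Omega]$. By continuity and
symmetry, $k$ is $\Omega$-passifying.

\emph{Part (ii).} Add a state $w_4$ with $\dot w_4=0$, and let
$w_3,w_4\in[0,1]$ on $K$. Choose a smooth function $\beta$ supported in
$(3/4,3/2)$ with $\beta(1)=1$, and put
\[
\ph(w)=\sum_{j\ge1}\exp(-j^2)\,\beta(2^jw_4)
\col\big(\re(w_1+\iu w_2)^j,\ \im(w_1+\iu w_2)^j\big).
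\]
The series converges locally uniformly with all derivatives. At $w_4=2^{-j}$ only
the $j$th term remains, and it has frequency $jw_3$. This single smooth master
therefore produces every frequency with every sufficiently small amplitude. By
the preceding calculation, a synchronizing $k$ is $\infty$-passifying.

Conversely, an $\infty$-passifying vector gives \eqref{osp} on the whole axis,
after the sign is normalized. Then
$\int_0^TuH_k[u]\,dt\ge\tau\|H_k[u]\|_T^2$ for every input. With
$u=\ph\trn\tth$ and $\gamma>0$ we get
\[
|\tth(T)|^2+2\gamma\tau\|H_k[u]\|_T^2\le|\tth(0)|^2+C\gamma\Theta_T|\eps(0)| .
\]
Hence all signals are bounded, $e\in L_2$, and $e\to0$.
\end{proof}

\noindent{\it Remark.} Let $(A,c)$ be observable, so that $D_k$ can be assigned
freely.
\begin{itemize}
\item If $N$ is Hurwitz, then $H_k$ can be made proportional to
$(1+p/\lambda)^{-r}$. Large $\lambda$ gives (b), for \emph{any} relative degree.
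\item If $N$ has one simple root $p_0>0$ and the others lie in the open left
half-plane, then $H_k$ can be made proportional to
$(1-p/p_0)(1+p/\lambda)^{-r-1}$. The real part of this function tends to $1$
uniformly on each band as $\lambda\to\infty$, so (b) holds again.
\item For $N=(1-p)^2$, the phase of every stable $H_k$ falls from $0$ to below
$-\pi/2$ on $[0,1]$, and (b) fails.
\end{itemize}
A positive real function has relative degree at most one. Thus the relative
degree limitation is real in the smooth class and absent in the analytic class.

\subsection{Arbitrary zeros and unmatched parameters}

Now let the parameters enter through an arbitrary analytic $n\times m$ matrix:
\begin{equation}\label{master2}
\dot x=Ax+\ph_0(y,w)+\Phi(y,w)\theta,\qquad\dot w=s(w),\qquad y=c\trn x,\quad c\ne0 .
\end{equation}
Assume only that $(A,c)$ is detectable, and fix any $k$ with $F$ Hurwitz. Let
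$N(p)=c\trn\adj(pI-A)$, which is a row of degree $n-1$. We use the observer
\begin{equation}\label{obs2}
\dot{\hat x}=A\hat x+\ph_0+\Phi\hat\theta+ke,\qquad
\dot{\hat\theta}=\gamma\Phi\trn z,\qquad
z=\frac{N(-p)\trn D_k(p)}{(1+p/\lambda)^{2n-1}}\,e .
\end{equation}
The filter has a scalar input, so it has a stable realization with $2n-1$
states, whatever $m$ is. Its initial state is arbitrary. Filtering the error in
place of the regressor is a familiar device \cite{Landau}. The factor
$N(-p)\trn$ plays the role of the adjoint filter in Wan's algorithm \cite{Wan}.

\begin{theorem}\label{t:3}
Let \eqref{master2} be analytic, $(A,c)$ detectable and $K$ compact. For every
sufficiently large $\lambda$ there is $\gamma_0>0$ such that \eqref{obs2}
synchronizes on $K$, with $e\in L_2$, whenever $0<\gamma\le\gamma_0$.
\end{theorem}
\begin{proof}
The transfer row from $\Phi\tth$ to $e$ is $N/D_k$. Joining $\eps$ and the
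filter state, we obtain \eqref{model} with
$G(p)=N(-p)\trn N(p)(1+p/\lambda)^{1-2n}$. Both $G$ and $N/D_k$ are dominated
by $R$, and
\[
h^*G(\iu\omega)h=|R(\iu\omega)h|^2\,Q(\omega),\qquad
Q(\omega)=\frac{(1+\omega^2)^{n-1}}{(1+\iu\omega/\lambda)^{2n-1}} .
\]
Put $\Omega=\lambda/(2n)\ge1$. For $|\omega|\le\Omega$ we have $|\arg Q|\le1$
and $|Q|\ge(1+\frac1{2n})^{-2n}\ge1/3$, so $\re Q\ge1/6$. For all $\omega$ we
have $|Q|\le\lambda^{2n-2}$. Thus \eqref{FF} holds with $a=2n-1$ for all large
$\lambda$, and Theorem~\ref{t:1} applies.
\end{proof}

\subsection{Regressors depending on unmeasured states}

In \cite{NFA} the regressor is a function of the measured output. We now drop
this requirement, and also the smallness of $\gamma$, for masters in normal
form. Let $x=\col(q,\zeta)$, $q\in\mR^r$, $y=q_1$ and
\begin{equation}\label{master3}
\dot q=A_0q+b_0\big(f(x,y,w)+\ph(x,y,w)\trn\theta\big),\qquad
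\dot\zeta=g(x,y,w),\qquad\dot w=s(w),
\end{equation}
where $A_0q=\col(q_2,\dots,q_r,0)$ and $b_0=\col(0,\dots,0,1)$. The separate
argument $y$ marks the places where the observer uses the measured signal.
Assumption 1 is replaced by the following two.

\medskip\noindent{\bf Assumption 3:} $f$, $\ph$, $g$, $s$ are continuous, and
are analytic near $K$ as functions of $\chi$. Uniformly for $(y,w)$ in the range
determined by $K$, the functions $f$, $\ph$, $g$ are globally Lipschitz in $x$
and $\ph$ is bounded.

\medskip\noindent{\bf Assumption 4:} there is $P=P\trn>0$ such that
\[
(\zeta-\zeta')\trn P\big(g(q,\zeta,y,w)-g(q,\zeta',y,w)\big)\le-|\zeta-\zeta'|^2
\]
for all $q$, $\zeta$, $\zeta'$ and all $(y,w)$ in the same range.

\medskip
The global requirements on $f$ and $\ph$ can always be met by cutting these
functions off for large $|x|$. Write $\hat f=f(\hat x,y,w)$, and similarly
$\hat\ph$ and $\hat g$. With $e=y-\hat q_1$ and $k_j=\binom rj\lambda^j$, the
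observer is
\begin{equation}\label{obs3}
\dot{\hat q}=A_0\hat q+b_0(\hat f+\hat\ph\trn\hat\theta)+ke,\qquad
\dot{\hat\zeta}=\hat g,\qquad
\dot{\hat\theta}=\gamma\lambda^r\hat\ph e-\kappa\alpha(\hat\theta)\hat\theta .
\end{equation}
It has $n+m$ states. The scaling is that of high-gain observers \cite{GHO}. The
last term is the switching leakage of \cite{IT}, also used in \cite{NFA}:
\[
\alpha(\hat\theta)=\min\big\{1,\max\{0,|\hat\theta|/\theta^*-1\}\big\},\qquad
\theta^*>2\max_K|\theta| .
\]
Put $\ell=\alpha^{1/2}|\hat\theta|$. Since $\alpha>0$ implies
$|\hat\theta|>2|\theta|$, and $\alpha<1$ implies $|\hat\theta|<2\theta^*$, we have
\begin{equation}\label{leak}
|\alpha\hat\theta|\le\ell,\qquad2\alpha\tth\trn\hat\theta\le-\ell^2,\qquad
|\tth|\le3\theta^*+\ell .
\end{equation}

\begin{theorem}\label{t:4}
Let Assumptions 2--4 hold and let $\gamma>0$ be arbitrary. For every
sufficiently large $\kappa$ there is $\lambda_0$ such that for
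$\lambda\ge\lambda_0$ the system \eqref{master3}, \eqref{obs3} has the following
properties:

i) for any initial state of the observer all signals are bounded and
$x-\hat x\to0$;

ii) estimate \eqref{key} holds with $\Psi=\ph\trn$ and $X=\col(\eps,\tth)$, and
$\|\eps\|\le C|X(0)|$.

\noindent If $\ph$ depends only on $y$ and $w$, one may take $\kappa=0$.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{obs3} is locally Lipschitz and grows linearly in
the observer state, so solutions exist for all $t\ge0$. Put
\[
\eta_j=\lambda^{r+1-j}(q_j-\hat q_j),\qquad\tilde\zeta=\zeta-\hat\zeta,\qquad
u=\ph\trn\tth,\qquad\bar u=\hat\ph\trn\tth .
\]
Then
\begin{equation}\label{err3}
\dot\eta=\lambda\big(F_0\eta+b_0(\bar u+\Delta)\big),\qquad
\dtth=-\gamma\hat\ph\eta_1+\kappa\alpha\hat\theta .
\end{equation}
Here $F_0$ is a fixed matrix with characteristic polynomial $(p+1)^r$, and
$\Delta=f-\hat f+(\ph-\hat\ph)\trn\theta$ satisfies $|\Delta|\le C|\eps|$. The
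transfer function from $\bar u+\Delta$ to $\eta_1$ is
$G_\lambda=(1+p/\lambda)^{-r}$.

Let $\lambda\ge1+\kappa$. Until $\kappa$ and $\lambda$ are fixed, the constants
do not depend on them. Write
\[
U=\|\bar u\|_T,\qquad\Lambda=\|\ell\|_T,\qquad
X_0=|\eta(0)|+|\tilde\zeta(0)|+|\tth(0)| .
\]
We have $|q-\hat q|\le|\eta|/\lambda$, and Assumptions 3 and 4 give
\begin{equation}\label{zd}
\frac d{dt}\,\tilde\zeta\trn P\tilde\zeta\le-|\tilde\zeta|^2+C|q-\hat q|^2 .
\end{equation}
Hence $\|\eps\|_T\le C(\|\eta\|_T/\lambda+X_0)$. By \eqref{err3},
$\|\eta\|_T\le C(U+\|\eps\|_T+X_0)$. For large $\lambda$ it follows that
\begin{equation}\label{e1}
\|\eta\|_T\le C(U+X_0),\qquad\|\eps\|_T\le C(U/\lambda+X_0),\qquad
\|\dtth\|_T\le C(U+X_0)+\kappa\Lambda .
\end{equation}
Since $|\hat\ph-\ph|\le C\min\{|\eps|,1\}$, \eqref{leak} gives
$|\bar u-u|\le C(|\eps|+\ell)$. Thus
\begin{equation}\label{e2}
\|\bar u-u\|_T\le C(U/\lambda+\Lambda+X_0).
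\end{equation}
Analyticity enters through Lemma~\ref{l:3}(i) with $N=1$ and $\Phi=\ph\trn$:
\begin{equation}\label{e3}
\|\dot u\|_T\le C\big(\|u\|_T+\|\dtth\|_T+\Theta_T\big)
\le C\big(U+(1+\kappa)\Lambda+\Theta_T+X_0\big).
\end{equation}

Now $G_\lambda(p)-1=(p/\lambda)W(p/\lambda)$ with a fixed stable strictly proper
$W$. Therefore
\[
\|(G_\lambda-1)[u]\|_T\le C\big(\|\dot u\|_T/\lambda+|u(0)|\big).
\]
Apart from the free response, $\eta_1-\bar u$ equals
$(G_\lambda-1)[u]+(G_\lambda-1)[\bar u-u]+G_\lambda[\Delta]$. By
\eqref{e1}--\eqref{e3},
\[
\|\eta_1-\bar u\|_T\le C\big((U+\Theta_T)/\lambda+\Lambda+X_0\big).
\]
From \eqref{err3} and \eqref{leak},
$\frac d{dt}|\tth|^2\le-\gamma\bar u^2+\gamma(\eta_1-\bar u)^2-\kappa\ell^2$.
Integration gives
\[
|\tth(T)|^2+\gamma U^2+\kappa\Lambda^2
\le C\big(\lambda^{-2}(U^2+\Theta_T^2)+\Lambda^2+X_0^2\big).
\]
Take $\kappa\ge2C$, and then $\lambda$ so large that
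$C\lambda^{-2}\le\min\{1,\gamma\}/2$. As in Theorem~\ref{t:1}, we obtain
$\Theta_T+U+\Lambda\le CX_0$.

For fixed $\lambda$ we have $X_0\le C|X(0)|$, so \eqref{e1} and \eqref{e2} give
all the $L_2$ bounds in (ii). The stable $\eta$-equation has an input of $L_2$
norm at most $CX_0$. Hence $\eta$ is bounded by $CX_0$ and tends to zero. By
\eqref{zd} the same holds for $\tilde\zeta$. Finally, if $\ph$ depends only on
$y$ and $w$, then $\bar u=u$. The argument then applies with $\kappa=0$ and with
$\ell$ replaced by zero.
\end{proof}

\subsection{Parameter convergence}

For the observers of Theorems~\ref{t:2}(i) and~\ref{t:3}, let $\Psi$ be the row
\eqref{RPsi}. For that of Theorem~\ref{t:4}, let $\Psi=\ph\trn$. In each case
$X$ is the full error state. Let $\mu(t)$ be the least eigenvalue of
$\int_t^{t+1}\Psi\trn\Psi\,d\tau$.

\begin{theorem}\label{t:5}
Each of the three observers has the following properties:

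i) $|X(t)|\le C\exp\big(-\delta\int_0^t\mu\,d\tau\big)|X(0)|$ along every
admissible trajectory;

ii) for any invariant probability measure of the master concentrated on $K$,
and almost every $\chi(0)$, linear independence of the entries of $\Psi$ as
functions of time implies that $X(t)\to0$ exponentially.

\noindent If the entries are linearly dependent, and $(A,c)$ is observable in
the first two cases, then the same output $y$ is produced by a different
parameter vector.
\end{theorem}
\begin{proof}
For $\tau\in[t,t+1]$ we have
$|\Psi(\tau)\tth(t)|^2\le2|\Psi(\tau)\tth(\tau)|^2+C\int_t^{t+1}|\dtth|^2$.
Integrating in $\tau$ and $t$ and using \eqref{key}, we get
$\int_0^\infty\mu|\tth|^2dt\le C|X(0)|^2$.

For the model \eqref{model}, let $\dot Y=\mathcal FY+\mathcal B\Phi$, $Y(0)=0$.
Then $Y$ is bounded, and $\bar\eta=\eta-Y\tth$ obeys
$\dot{\bar\eta}=\mathcal F\bar\eta-Y\dtth$. So $\|\bar\eta\|\le C|X(0)|$. In
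Theorem~\ref{t:4} we have $\|\eps\|\le C|X(0)|$ directly. Since $\mu$ is bounded,
in all cases $\int_0^\infty\mu|X|^2dt\le C|X(0)|^2$.

Forward shifts of admissible trajectories are admissible. This bound and
\eqref{key} therefore hold from any initial time, and
\[
|X(t)|^2\int_{t_0}^t\mu\,d\tau\le C\int_{t_0}^t\mu|X|^2d\tau\le C|X(t_0)|^2 .
\]
So $|X|$ is at least halved whenever $\int\mu$ grows by a fixed amount. With
\eqref{key}, this proves (i).

On the support of an invariant measure, $\mu(t)=\mu_0(\chi(t))$ with a
continuous $\mu_0\ge0$. The entries of $\Psi$ are analytic in time, so their
independence implies $\mu_0(\chi(0))>0$. By Birkhoff's theorem the time average
of $\mu$ converges almost everywhere to the conditional expectation $\bar\mu$ of
$\mu_0$ with respect to the invariant sets. We have $\mu_0=0$ almost everywhere
on $\{\bar\mu=0\}$. Hence (ii) follows from (i).

Finally, let $\Psi h\equiv0$ with $h\ne0$. For \eqref{master3} the same
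trajectory corresponds to $\theta+h$. For \eqref{master2}, which includes
\eqref{master}, let $\dot x_h=Ax_h+\Phi h$. Then
$\det(pI-A)\,c\trn x_h=\Psi h=0$. By observability every solution of this scalar
equation has the form $c\trn\exp(At)x_0$. So $x_h(0)$ can be chosen to make
$c\trn x_h\equiv0$. Then $x+x_h$ is a trajectory with parameter $\theta+h$ and
output $y$.
\end{proof}

\section{Robust Adaptive Observer: Noisy Channel}\label{s:noise}

We return to the master \eqref{master}, with measurable noise
$|\xi(t)|\le\xi^*$. Let condition (b) of Theorem~\ref{t:2} hold. Choose $k$ and
normalize the sign as in its proof. With $e_r=y_r-c\trn\hat x$, the observer
becomes
\begin{equation}\label{obs4}
\dot{\hat x}=A\hat x+\ph_0(y_r,w)+b\ph(y_r,w)\trn\hat\theta+ke_r,\qquad
\dot{\hat\theta}=\gamma\ph(y_r,w)e_r-\alpha(\hat\theta)\hat\theta .
\end{equation}
The regressor now contains the noise and need not even be continuous in time.

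\begin{theorem}\label{t:6}
Let Assumptions 1, 2 and condition (b) hold, and let $N$ have no imaginary
roots. For every $\xi^*$ and every sufficiently small $\gamma>0$, the system
\eqref{master}, \eqref{obs4} has the following properties:

i) for any initial state of the observer all signals are bounded;

ii) $\|x-\hat x\|_T\le C\big(|\eps(0)|+|\tth(0)|+\|\xi\|_T\big)$ for all $T$.
\end{theorem}
\begin{proof}
Until $\gamma$ is fixed, the constants do not depend on $\gamma\le1$. Put
$u=\ph(y,w)\trn\tth$ and $\bar u=\ph(y_r,w)\trn\tth$. Then
$\dot\eps=F\eps+b\bar u+\Delta$ with $|\Delta|\le C|\xi|$. On $[0,T]$ this gives
$\max|\eps|\le C(|\eps(0)|+1+\max|\hat\theta|)$. Write the adaptation law as
\[
\dot{\hat\theta}=-\hat\theta+(1-\alpha)\hat\theta+\gamma\ph(y_r,w)e_r,\qquad
|(1-\alpha)\hat\theta|\le2\theta^* .
\]
It gives $\max|\hat\theta|\le|\hat\theta(0)|+2\theta^*+C\gamma(\max|\eps|+\xi^*)$.
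For small $\gamma$ these two bounds prove (i).

Put $Z=\|\xi\|_T+\|\ell\|_T+|\eps(0)|$. By \eqref{leak},
$|\bar u-u|\le C|\xi||\tth|\le C(|\xi|+\ell)$. Therefore
\[
\|\bar u-u\|_T+\|e_r-H_k[u]\|_T\le CZ,\qquad
\|\dtth\|_T\le C(\gamma\|u\|_T+Z).
\]
The constant transfer function $1$ is dominated by $R$. By Lemma~\ref{l:3}(i),
inequality \eqref{pass} then holds with $\|u\|_T$ in place of $\|\Psi\tth\|_T$.
For small $\gamma$, Young's inequality yields
\[
\int_0^T\bar ue_r\,dt\ge\int_0^TuH_k[u]\,dt-CZ(\|u\|_T+Z)
\ge\delta\|u\|_T^2-C(Z^2+\Theta_T^2).
\]
Since $\frac d{dt}|\tth|^2\le-2\gamma\bar ue_r-\ell^2$, we obtain
\[
|\tth(T)|^2+\|\ell\|_T^2+2\gamma\delta\|u\|_T^2
\le|\tth(0)|^2+C\gamma\big(\|\xi\|_T^2+\|\ell\|_T^2+|\eps(0)|^2+\Theta_T^2\big).
\]
Fix $\gamma$ with $C\gamma\le1/2$. The terms with $\ell$ and $\Theta_T$ on the
right are absorbed as before. So $\|u\|_T+Z$ obeys the bound in (ii), and
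$\|\eps\|_T\le C(\|u\|_T+Z)$ completes the proof.
\end{proof}

In particular, the asymptotic mean square of the synchronization error is at
most a constant times that of the noise, with no excitation assumed.

\section{Example: Adaptive Synchronization of Lorenz Systems}\label{s:lor}

\subsection{Design of the observer}

The master system used in \cite{NFA} is
\[
\dot x_1=\sigma(x_2-x_1),\qquad\dot x_2=-x_2-x_1x_3+\theta x_1,\qquad
\dot x_3=-\beta x_3+x_1x_2,\qquad y=x_1,
\]
with known $\sigma,\beta>0$. Its relative degree is two. Let $\theta$ lie in a
known compact interval. The function $V=x_1^2+x_2^2+(x_3-\sigma-\theta)^2$
satisfies
\[
\tfrac12\dot V=-\sigma x_1^2-x_2^2-\beta x_3(x_3-\sigma-\theta).
\]
Hence all trajectories eventually enter one compact set $K$ and stay there.

In the coordinates $q_1=x_1$, $q_2=\sigma(x_2-x_1)$, $\zeta=x_3$, the system has
the form \eqref{master3} with
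\[
f=-\sigma q_1-(1+\sigma)q_2-\sigma y\zeta,\qquad\ph=\sigma y,\qquad
g=-\beta\zeta+y(q_1+q_2/\sigma).
\]
Assumptions 3 and 4 hold, with $P=1/\beta$. The relation behind Lemma~\ref{l:1}
is explicit here, with $\nu=2$:
\[
\ddot y=\sigma(\theta-1-x_3)y-(1+\sigma)\dot y .
\]
Theorem~\ref{t:4} with $\kappa=0$ gives the receiver
\begin{equation}\label{lor}
\begin{aligned}
\dot{\hat q}_1&=\hat q_2+2\lambda e,\qquad e=y-\hat q_1,\\
\dot{\hat q}_2&=-\sigma\hat q_1-(1+\sigma)\hat q_2
+\sigma y(\hat\theta-\hat\zeta)+\lambda^2e,\\
\dot{\hat\zeta}&=-\beta\hat\zeta+y(\hat q_1+\hat q_2/\sigma),\\
\dot{\hat\theta}&=\gamma\lambda^2\sigma ye .
\end{aligned}
\end{equation}
It has four states, whereas the receiver of \cite{NFA} has ten. It is linear in
its state, so its solution exists until the master enters $K$. Thus for any
$\gamma>0$ and all sufficiently large $\lambda$, the state error tends to zero
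for all initial states of both systems.

\subsection{Recovery of the parameter}

Here $\mu(t)=\sigma^2\int_t^{t+1}y^2d\tau$. By Theorem~\ref{t:5}(i),
$\hat\theta\to\theta$ unless $y\in L_2$. If $y\in L_2$, then $y\to0$, and the
identity
\[
\tfrac12\tfrac d{dt}(x_2^2+x_3^2)=-x_2^2-\beta x_3^2+\theta yx_2
\]
shows that $x\to0$. So \eqref{lor} recovers $\theta$ on \emph{every} trajectory
that does not converge to the origin.

The output vanishes identically only on the $x_3$-axis, where all trajectories
tend to the origin. By Theorem~\ref{t:5}(ii), convergence is therefore
exponential almost everywhere, for any invariant probability measure without an
atom at the origin.

These conclusions are not covered by theorems that assume PE. A trajectory
accumulating at the origin spends arbitrarily long intervals in each of its
neighbourhoods, so $y$ is not PE. This is the case for every dense trajectory
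of the classical Lorenz attractor \cite{Tucker}.

\section{Conclusions}

An exact condition has been found under which the unfiltered gradient observer
can synchronize with every analytic master having a given linear part
(Theorem~\ref{t:2}). It is passifiability on each finite band, and it does not
restrict the relative degree. The result rests on a stability theorem for the
classical error model that uses neither passivity nor excitation
(Theorem~\ref{t:1}). The method extends to detectable linear parts and to
normal forms with unmeasured regressors (Theorems~\ref{t:3}, \ref{t:4}). It also
gives parameter convergence and a noise bound (Theorems~\ref{t:5}, \ref{t:6}).

The gains depend on the compact set $K$. The necessity proof of
Theorem~\ref{t:2} shows that, for the gradient observer, this cannot be avoided
in general unless an $\infty$-passifying vector exists. The thresholds for the
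gains are not given in explicit form, and the parameters are assumed constant.
Numerical gain bounds and the tracking of time-varying messages are not treated
here.

\end{document}
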